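\documentclass[11pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\erf}{erf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\btheta}{\boldsymbol{\theta}}

\begin{document}

\title{A Short Proof of the Performance Guarantees for the Relaxed Generalized CUSUM Test in Dynamic Linear Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To detect time-varying false data injection attacks in dynamic linear regression models, Zhang and Wang introduced the relaxed generalized Cumulative-Sum (RGCUSUM) test. They gave a threshold that meets a prescribed false alarm constraint and, neglecting the overshoot, an upper bound on the worst-case expected detection delay. We give a short proof of both results. We read the error functions in the delay bound as probabilities of events on which the noise overpowers every admissible attack. The bound then follows from the triangle inequality and Wald's identity. Our proof also lowers the sufficient threshold to $\gamma(M-N)/2$, where $\gamma$ is the required false alarm period, $M$ the number of observations and $N$ the number of parameters. Finally, a separate argument shows that the delay bound holds without any approximation once the threshold is at least $(M-N)/2$.
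\end{abstract}

\section{Introduction}

The control center of a smart grid estimates the state of the grid from meter readings. In a false data injection attack (FDIA), an adversary alters some of these readings in order to corrupt the estimate. Such an attack should be detected quickly and with few false alarms, although both the state and the injected data are unknown and may change at every time instant.

Zhang and Wang \cite{ZW18} posed this task as a quickest detection problem in a linear regression model. They proposed the RGCUSUM test and established two guarantees for it, one on the expected false alarm period \cite[Theorem 1]{ZW18} and one on the worst-case expected detection delay \cite[Theorem 2]{ZW18}. The second is the main result of their analysis and rests on three lemmas. This paper proves both guarantees by a shorter route.

\subsection{Summary of Results and Main Contributions}

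The proof of the delay bound in \cite{ZW18} has three stages. The mean increment of the test statistic is bounded by integrating a folded normal density and then minimizing two differences of error functions over the attack, using the sign and symmetry of their derivatives. A conditional form of Wald's inequality is derived for every attack time. Finally, the test is shown to be an equalizer rule by identifying the least favorable history.

We replace the first stage by one observation. If an attack has magnitude at most $\rho_U$ and the noise has magnitude at least $\rho_L+\rho_U$, then their sum has magnitude at least $\rho_L$. The condition on the noise does not involve the attack, so there is nothing to minimize, and it yields exactly the constant of \cite{ZW18}. In place of the other two stages we use the ordinary Wald identity and the fact that discarding the pre-attack data can only postpone the alarm. The results are as follows.
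\begin{enumerate}
\item Theorem \ref{thm:fa} gives the false alarm guarantee of \cite{ZW18} under a weaker condition on the threshold.
\item Theorem \ref{thm:delay} gives the delay bound of \cite{ZW18} for every threshold, with the same hypotheses and the same constant. The overshoot term neglected there is kept explicit.
\item Theorem \ref{thm:exact}, which is not needed for the first two, shows that this term can be deleted whenever the threshold is at least $(M-N)/2$.
\end{enumerate}
The proofs are self-contained. From \cite{ZW18} we take the model and the test, but none of the lemmas.

\subsection{Related Work}

The closest work is \cite{ZW18}. Conference and journal accounts of it appeared in \cite{Z19,ZW21}. We have seen only the abstracts of those two, and our comparisons refer to the text of \cite{ZW18}. Zhu, Huang and Yang \cite{ZHY25} analyze a different detector, designed for an uncertain model matrix. Their outline of the delay analysis follows the same three stages and also neglects the overshoot. Their false alarm threshold is proportional to an assumed deterministic bound on the squared norm of the observations. Theorem \ref{thm:fa} is similar in spirit, but uses the mean squared norm of the residual and needs no boundedness.

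Our general tools are classical. The identity for stopped sums is due to Wald \cite{Wald44}, and it also underlies the analysis in \cite{ZW18}. Bounding the worst-case delay by a test started at the change point goes back to Lorden \cite{Lorden71}. In Theorem \ref{thm:exact} we control the overshoot by truncating the increments, as in the usual proof of the elementary renewal theorem \cite{Ross96}, and we use the one-dimensional case of Anderson's inequality \cite{Anderson55}. Our contribution lies in the bounds on the increments to which these tools are applied.

Sections \ref{sec:model} and \ref{sec:test} recall the model and the test. Section \ref{sec:analysis} contains the complete proof of the two guarantees. Section \ref{sec:exact} removes the approximation, and Section \ref{sec:conclusions} concludes.

\section{Problem Statement and Background}
\label{sec:model}

\subsection{Problem Statement}

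Let $\bH\in\mathbb{R}^{M\times N}$ have rank $N<M$. The observations are
\begin{equation}
\mathbf{x}^{(t)}=\bH\btheta^{(t)}+\mathbf{a}^{(t)}+\bn^{(t)},\qquad t=1,2,\ldots,
\end{equation}
where the $\bn^{(t)}$ are independent $\mathcal{N}(\mathbf{0},\sigma^2\mathbf{I}_M)$ vectors. If the attack starts at time $t_a$, then $\mathbf{a}^{(t)}=\mathbf{0}$ for $t<t_a$ and $\mathbf{a}^{(t_a+k-1)}=\mathbf{b}^{(k)}$ for $k\ge1$. The sequences $\{\btheta^{(t)}\}$ and $\{\mathbf{b}^{(k)}\}$ are deterministic and unknown.

Let $\bP=\mathbf{I}-\bH(\bH^T\bH)^{-1}\bH^T$, and let $\bp_m^T$ be its $m$-th row. Since $\bP\bH=\mathbf{0}$, the residual $\tilde{\mathbf{x}}^{(t)}=\bP\mathbf{x}^{(t)}$ has entries
\begin{equation}\label{eq:residual}
\tilde x_m^{(t)}=\mu_m^{(t)}+w_m^{(t)},\qquad
w_m^{(t)}\sim\mathcal{N}(0,s_m^2),\qquad s_m\triangleq\sigma\|\bp_m\|_2,
\end{equation}
where $\bmu^{(t)}=\bP\mathbf{a}^{(t)}$ and $\mathbf{w}^{(t)}=\bP\bn^{(t)}$. Every nonzero entry of $\bmu^{(t)}$ is assumed to have magnitude in $[\rho_L,\rho_U]$, where $0<\rho_L\le\rho_U$ are known. As $\bP$ is an orthogonal projection of rank $M-N$,
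\begin{equation}\label{eq:trace}
\sum_{m}\|\bp_m\|_2^2=\operatorname{tr}(\bP\bP^T)=M-N.
\end{equation}
An index with $\bp_m=\mathbf{0}$ has zero residual and contributes nothing to the test. Such indices are omitted from all sums over $m$.

\subsection{Quickest Detection}

We write $\Prob_{t_a}$ and $\E_{t_a}$ for probability and expectation when the attack starts at $t_a$, with $t_a=\infty$ meaning no attack. Let $\mathcal{F}_t$ be generated by the first $t$ observations. Lorden's criterion \cite{Lorden71} asks for a stopping time $T$ that satisfies the false alarm constraint $\E_\infty\{T\}\ge\gamma$ and has a small worst-case expected detection delay
\begin{equation}
J(T)\triangleq\sup_{t_a\ge1}\,\esssup\,\E_{t_a}\left\{(T-t_a+1)^+\,\middle|\,\mathcal{F}_{t_a-1}\right\}.
\end{equation}

\section{The Relaxed Generalized CUSUM Test}
\label{sec:test}

The RGCUSUM test \cite[Eqs.\ (17), (18) and (24)]{ZW18} gives each residual entry the score
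\begin{equation}\label{eq:zeta}
\zeta_m^{(t)}\triangleq\frac{1}{2\sigma^2}\max_{\rho_L\le|u|\le\rho_U}\left(2u\tilde x_m^{(t)}-u^2\right)
\end{equation}
and accumulates the positive scores until they reach a threshold $h>0$:
\begin{equation}
Y_t\triangleq\sum_m\max\{\zeta_m^{(t)},0\},\qquad
T_R\triangleq\min\Big\{K:\sum_{t=1}^KY_t\ge h\Big\}.
\end{equation}
The overshoot is $\Delta\triangleq\sum_{t=1}^{T_R}Y_t-h$. If the threshold is never reached, we set $T_R=\infty$ and $\Delta=0$. In both cases $\sum_{t=1}^{T_R}Y_t\le h+\Delta$.

\section{Performance Analysis of the Relaxed Generalized CUSUM Test}
\label{sec:analysis}

The constant in the delay bound of \cite{ZW18} is
\begin{equation}\label{eq:D}
D\triangleq\sum_m\frac{\rho_L^2}{2\sigma^2}\left[\erf\left(\frac{2\rho_U}{\sqrt2\,\sigma\|\bp_m\|_2}\right)-\erf\left(\frac{\rho_L+\rho_U}{\sqrt2\,\sigma\|\bp_m\|_2}\right)\right],
\end{equation}
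where $\erf(x)=\frac{2}{\sqrt\pi}\int_0^xe^{-y^2}dy$. If $\rho_L=\rho_U$, then $D=0$ and the delay bounds are read as $+\infty$. For $u\ge0$, the probability that $|w_m^{(t)}|\le u$ is $\erf(u/(\sqrt2s_m))$, so
\begin{equation}\label{eq:Dprob}
D=\frac{\rho_L^2}{2\sigma^2}\sum_m\Prob\left(\rho_L+\rho_U\le|w_m^{(t)}|\le2\rho_U\right).
\end{equation}

\begin{lemma}\label{lem:mean}
For every $t\ge1$, we have $\E_\infty\{Y_t\}\le(M-N)/2$ and $\E_1\{Y_t\}\ge D$.
\end{lemma}

\begin{IEEEproof}
In (\ref{eq:zeta}), the choices $u=\pm\rho_L$ and the inequality $2ux-u^2\le x^2$ give
\begin{equation}\label{eq:sandwich}
\frac{2\rho_L|\tilde x_m^{(t)}|-\rho_L^2}{2\sigma^2}\le\max\{\zeta_m^{(t)},0\}\le\frac{(\tilde x_m^{(t)})^2}{2\sigma^2}.
\end{equation}
Without an attack, the right side has mean $\|\bp_m\|_2^2/2$, and (\ref{eq:trace}) gives the first claim. On the $m$-th event in (\ref{eq:Dprob}), we have $|\tilde x_m^{(t)}|\ge|w_m^{(t)}|-\rho_U\ge\rho_L$, so the left side of (\ref{eq:sandwich}) is at least $\rho_L^2/(2\sigma^2)$. Off that event the middle term is still nonnegative. Taking expectations and summing over $m$ gives the second claim.
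\end{IEEEproof}

We combine the lemma with Wald's identity. Fix the attack time and, for each $t$, let $Z_t$ be a nonnegative function of $\bn^{(t)}$, for example $Z_t=Y_t$. The event $\{T_R\ge t\}$ depends only on $\bn^{(1)},\ldots,\bn^{(t-1)}$, so it is independent of $Z_t$. Summing the nonnegative terms $Z_t\one\{T_R\ge t\}$ gives
\begin{equation}\label{eq:wald}
\E\Big\{\sum_{t=1}^{T_R}Z_t\Big\}=\sum_{t=1}^\infty\E\{Z_t\}\,\Prob(T_R\ge t),
\qquad\text{where}\qquad\sum_{t=1}^\infty\Prob(T_R\ge t)=\E\{T_R\}.
\end{equation}
No finiteness assumption is needed here.

\subsection{Condition for the Expected False Alarm Period}

\begin{theorem}\label{thm:fa}
If $h\ge\gamma(M-N)/2$, then $\E_\infty\{T_R\}\ge\gamma$. In particular, this holds under the condition of \cite[Theorem 1]{ZW18}, namely
\begin{equation}\label{eq:oldh}
h\ge\gamma\sum_m\left(\frac12\|\bp_m\|_2^2+\frac{\rho_L+\rho_U}{\sigma}\|\bp_m\|_2\sqrt{\frac2\pi}\right).
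\end{equation}
\end{theorem}

\begin{IEEEproof}
We may assume $\E_\infty\{T_R\}<\infty$. The threshold is then reached almost surely, and (\ref{eq:wald}) and Lemma \ref{lem:mean} give
\begin{equation}
h\le\E_\infty\Big\{\sum_{t=1}^{T_R}Y_t\Big\}\le\frac{M-N}{2}\,\E_\infty\{T_R\}.
\end{equation}
By (\ref{eq:trace}), the right side of (\ref{eq:oldh}) is at least $\gamma(M-N)/2$.
\end{IEEEproof}

Since $\|\bp_m\|_2\le1$, the threshold in (\ref{eq:oldh}) exceeds $\gamma(M-N)/2$ by a factor of at least $1+2\sqrt{2/\pi}\,(\rho_L+\rho_U)/\sigma$. For the values $\rho_U=100$ and $\sigma^2=0.005$ simulated in \cite{ZW18}, this factor is above $2000$.

\subsection{Bound on the Worst-Case Expected Detection Delay}

\begin{theorem}\label{thm:delay}
For every $h>0$,
\begin{equation}\label{eq:delay}
J(T_R)\le\E_1\{T_R\}\le\frac{h+\E_1\{\Delta\}}{D}.
\end{equation}
Under Wald's approximation, which neglects $\E_1\{\Delta\}$, this is the bound $J(T_R)\le h/D$ of \cite[Theorem 2]{ZW18}.
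\end{theorem}

\begin{IEEEproof}
Fix $t_a$, and let $T'$ be the least $k$ with $Y_{t_a}+\cdots+Y_{t_a+k-1}\ge h$. The earlier increments are nonnegative, so $(T_R-t_a+1)^+\le T'$. Under $\Prob_{t_a}$, the time $T'$ is determined by the residuals $\bP(\mathbf{b}^{(k)}+\bn^{(t_a+k-1)})$, $k\ge1$. Hence it is independent of $\mathcal{F}_{t_a-1}$ and has the law of $T_R$ under $\Prob_1$. This proves the first inequality. For the second, (\ref{eq:wald}) and Lemma \ref{lem:mean} give
\begin{equation}
D\,\E_1\{T_R\}\le\E_1\Big\{\sum_{t=1}^{T_R}Y_t\Big\}\le h+\E_1\{\Delta\}.
\end{equation}
\end{IEEEproof}

Both theorems of \cite{ZW18} are now proved.

\section{Removal of Wald's Approximation}
\label{sec:exact}

In \cite{ZW18}, the neglect of the overshoot is supported by simulations with large $h$. The following theorem takes the place of that numerical evidence.

\begin{theorem}\label{thm:exact}
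For every $h>0$,
\begin{equation}
J(T_R)\le\frac{h+(M-N)/2}{2D}.
\end{equation}
Hence $J(T_R)\le h/D$ holds without approximation whenever $h\ge(M-N)/2$. This covers every threshold allowed by Theorem \ref{thm:fa} with $\gamma\ge1$.
\end{theorem}

\begin{IEEEproof}
We apply (\ref{eq:wald}) to the bounded variables
\begin{equation}
Z_t\triangleq\sum_m\frac{\min\{2\rho_L^2,s_m^2\}}{2\sigma^2}\,\one\left\{|\tilde x_m^{(t)}|\ge\tfrac32\rho_L\right\}.
\end{equation}
We have $Z_t\le Y_t$ by (\ref{eq:sandwich}), and $Z_t\le(M-N)/2$ by (\ref{eq:trace}). The $Y_t$ with $t<T_R$ sum to at most $h$. Therefore, whether or not $T_R$ is finite,
\begin{equation}\label{eq:capped}
\sum_{t=1}^{T_R}Z_t\le h+\frac{M-N}{2}.
\end{equation}

It remains to show that $\E_1\{Z_t\}\ge2D$. For $u\ge0$, put $q_m(u)=\Prob(|w_m^{(t)}|\ge u)$. The density of $w_m^{(t)}$ is even and decreases away from zero, so among intervals of a given length the centered one has the largest probability. Thus $\Prob_1(|\tilde x_m^{(t)}|\ge u)\ge q_m(u)$. Moreover,
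\begin{equation}
e^{u^2/(2s_m^2)}q_m(u)=\frac{2}{\sqrt{2\pi}\,s_m}\int_0^\infty e^{-(y^2+2uy)/(2s_m^2)}\,dy
\end{equation}
decreases in $u$. Comparing $u=\frac32\rho_L$ with $u=2\rho_L$, and using $e^z\ge\max\{1,ez\}$ for $z\ge0$ together with $7e/8>2$, we obtain
\begin{equation}
q_m(\tfrac32\rho_L)\ge e^{7\rho_L^2/(8s_m^2)}q_m(2\rho_L)\ge\frac{\max\{2\rho_L^2,s_m^2\}}{s_m^2}\,q_m(2\rho_L).
\end{equation}
The minimum and the maximum of $2\rho_L^2$ and $s_m^2$ have product $2\rho_L^2s_m^2$. Hence
\begin{equation}
\E_1\{Z_t\}\ge\frac{\rho_L^2}{\sigma^2}\sum_mq_m(2\rho_L)\ge2D,
\end{equation}
where the last step uses (\ref{eq:Dprob}) and $\rho_L+\rho_U\ge2\rho_L$. Now (\ref{eq:wald}) and (\ref{eq:capped}) give $2D\,\E_1\{T_R\}\le h+(M-N)/2$, and the first inequality in (\ref{eq:delay}) finishes the proof.
\end{IEEEproof}

Some lower bound on $h$ is necessary. Since $J(T_R)\ge1$, the inequality $J(T_R)\le h/D$, read without approximation, is false for $h<D$. If $\bH$ consists of $N$ columns of $\mathbf{I}_M$ and $\rho_L<\rho_U$, then $D$ equals $M-N$ times a positive number that depends only on $\rho_L/\sigma$ and $\rho_U/\sigma$. The condition $h\ge(M-N)/2$ therefore has the right order in $M-N$.

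{\it Remark:} The only property of the attack used above is $|\mu_m^{(t)}|\le\rho_U$. Taking $\mathbf{b}^{(k)}=\mathbf{0}$ shows that $h/D$ also bounds $\E_\infty\{T_R\}$ when $h\ge(M-N)/2$. The constant $D$ thus reflects the noise alone, and does not certify that the delay is shorter than the false alarm period. A bound that uses the attack follows by choosing $u=\mu_m^{(t)}$ in (\ref{eq:zeta}) for each nonzero entry, which gives $\E_1\{Y_t\}\ge\|\bmu^{(t)}\|_2^2/(2\sigma^2)$. If $\bmu^{(t)}\ne\mathbf{0}$ throughout the attack, as \cite{ZW18} assumes, then (\ref{eq:delay}) also holds with $\rho_L^2/(2\sigma^2)$ in place of $D$. This is the constant obtained in \cite{ZHY25} for the detector studied there.

\section{Conclusions}
\label{sec:conclusions}

We have derived both performance guarantees of Zhang and Wang for the RGCUSUM test from the pointwise bounds (\ref{eq:sandwich}), the triangle inequality and Wald's identity. We have also shown that, for every $\gamma\ge1$, any threshold $h\ge\gamma(M-N)/2$ gives both $\E_\infty\{T_R\}\ge\gamma$ and $J(T_R)\le h/D$, with no approximation.

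\end{document}
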